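# Worst-case complexity of the damped Newton method: periodic Laguerre tessellations with grains of given volumes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we prove lower bounds for the damped Newton method that Bourne, Pearce and Roper use to generate 3D periodic Laguerre tessellations with grains of given volumes. Their version backtracks by halving the step and measures the error in the maximum norm. For $n$ grains of equal volume, we construct seeds whose Voronoi cells have the correct volumes to within 2%, but for which the method needs order $n$ iterations to reach 1%. This order is sharp among initial guesses of that accuracy. From a suitable non-Voronoi initial guess of the same accuracy, order $n^{2/3}$ iterations are needed for every choice of step sizes in $(0,1]$ that keeps each grain above 40% of its target volume. For unequal volumes, even with only 72 grains, the number of iterations can grow at least linearly with the ratio of the largest target volume to the smallest.

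## 1 Introduction

Laguerre tessellations with cells of given volumes are a standard model for the grains of a polycrystal [4, 5, 8]. Their weights solve a semi-discrete optimal transport problem [1, 10]. A popular solver is the damped Newton method of Kitagawa, Mérigot and Thibert [7], which builds on a scheme of Mirebeau [11]. Bourne, Pearce and Roper [5] adapted it to periodic domains. In their tests with 100,000 random seeds, backtracking always ended within four iterations. Other computations need much more damping; Lévy [9] reports step sizes of $2^{-18}$ for strongly clustered seeds.

The method is shown in [7] to converge at a linear rate that depends on the data. In [7, Remark 1.3] the authors note that their guaranteed step size deteriorates as the number of seeds grows, and they suggest that it might be controlled by comparison with the continuous Monge–Ampère equation. We are not aware of any published lower bound on the number of iterations.

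This paper shows that the deterioration is a property of the method itself. It occurs for constant density, equal target volumes and an initial guess that is already accurate. Our seeds are specially arranged and our constants are small, so there is no conflict with the experiments in [5]. The results show that a theorem explaining those experiments must use more about the seeds than the volumes of their cells.

**Outline of the paper.** Section 2 fixes the notation and reduces symmetric periodic problems to problems in a polytope. In Section 3 we state the method and prove an upper bound that does not involve the positions of the seeds. In Section 4 we slice a tiling by octahedra into layers, which gives two lower bounds for the Voronoi initial guess. In Section 5 we treat arbitrary step sizes.

**Summary of main contributions.** The density is constant throughout.

- **Theorem 4.4.** Take equal target volumes and Voronoi initial guesses of relative error at most $\kappa\le 1/50$. The worst-case number of iterations that the method of [5] needs to reach relative error $\kappa/2$ lies between $c\kappa n$ and $9\kappa n+1$. Here $n\geq72$ is a multiple of 24 and $c>0$ is an absolute constant.
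- **Theorem 4.5.** With 72 grains whose target volumes differ by a factor of at most $1/\mu$, the method can need $c/\mu$ iterations from the Voronoi initial guess.
- **Theorem 5.2.** For equal volumes and a suitable initial guess of relative error $\kappa$, no step sizes in $(0,1]$ that keep all grains above $2/5$ of their target volume can halve the error in fewer than $c(\kappa)n^{2/3}$ iterations. This covers the line searches of both [5] and [7].

## 2 Periodic Laguerre tessellations

### 2.1 Notation

We write $|A|$ for the volume, area or length of a set $A$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Periodic domain.** Let $\Lambda\subset\mathbb R^3$ be a rectangular lattice with fundamental box $V$. In all our examples $V$ is a cube. Its side length does not affect the number of iterations.

**Grains.** Let $y_1,\dots,y_n$, $n\ge2$, be seeds that are distinct modulo $\Lambda$, and let $\overline Y$ be the set of all their periodic copies. Given $w\in\mathbb R^n$, every copy of $y_i$ has weight $w_i$. Define

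$$L_i(w)=\{x\in\mathbb R^3: |x-y_i|^2-w_i\le|x-y|^2-w_y\ \ \forall\,y\in\overline Y\},\qquad v_i(w)=|L_i(w)|.$$

Then $\sum_iv_i(w)=|V|$ by [5, Lemma 2.2]. We call $w$ *admissible* if all $v_i(w)$ are positive. The choice $w=0$ is admissible and gives the Voronoi tessellation.

**Errors.** The target volumes $m_i>0$ sum to $|V|$. Let

$$f_i(w)=m_i-v_i(w),\qquad e(w)=\max_i|f_i(w)|.$$

The vector $f$ is the gradient of the concave Kantorovich function $\mathcal K^\Lambda$ of [5]. The *relative error* of $w$ is $\max_i|f_i(w)|/m_i$.

**Newton direction.** The map $v$ is $C^1$ on the admissible set. For $i\ne j$, the entry $-\partial v_i/\partial w_j$ is the sum, over the faces between $L_i$ and the copies of $L_j$, of the area of the face divided by twice the distance between its two seeds.

This is proved in [5, Theorem 2.5] when the seeds lie in the interior of $V$ and every copy of a cell that meets $V$ does so in positive volume. For a given admissible $w$, almost every common translation of the seeds achieves this, and translations do not change $v$.

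Thus $Dv(w)$ is the Laplacian of a connected weighted graph. The *Newton direction* $d$ is defined, up to an irrelevant additive constant, by

$$Dv(w)\,d=f(w).$$

### 2.2 Symmetric tessellations

Let $\Gamma$ be a group of isometries that preserves $\overline Y$ and contains the translations by $\Lambda$ as a normal subgroup. Then $\Gamma$ permutes the indices $1,\dots,n$. We call a vector *symmetric* if it is invariant under these permutations. We use the following standard reflection argument.

**Lemma 2.1.** *Let $m$ and $w$ be symmetric.*

1. *If $w$ is admissible, then the Newton direction is symmetric.*
2. *Let $P$ be a convex polytope such that $\Gamma$ contains the reflections in the planes of its faces. Inside $P$, the tessellation is the Laguerre tessellation generated by $\overline Y\cap P$ alone.*

*Proof.* If $\pi$ is one of the permutations, then $\pi d$ is also a Newton direction. Hence $\pi d-d$ is constant, and it vanishes because its entries sum to zero.

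Next let $x\in\operatorname{int}P$ and $y\in\overline Y\setminus P$. The plane of some face strictly separates $x$ from $y$. The mirror image of $y$ has the same weight and is strictly closer to $x$. Therefore $x$ is not in the cell of $y$. ∎

In our examples the images of $P$ tile $\mathbb R^3$ and each seed lies in the interior of a tile. By Lemma 2.1, Newton's method started from symmetric weights is then Newton's method for the non-periodic problem in $P$.

## 3 The damped Newton method

We use the method exactly as it is specified in [5, Section 3].

**Initialisation.** Choose an admissible $w^0$ and set $\varepsilon=\frac12\min_i\min\{v_i(w^0),m_i\}$.

**Iteration step.** Let $d$ be the Newton direction at $w=w^{k-1}$. Set $w^k=w+t_kd$, where $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ that passes both the *volume test* and the *error test*:

$$\min_iv_i(w+td)\ge\varepsilon,\qquad e(w+td)\le(1-t/2)\,e(w).$$

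The original version [7] uses the Euclidean norm in the error test.

The next lemma rests on a concavity property of Laguerre cells that was used by Benamou, Carlier, Mérigot and Oudet [2, Lemmas 2.3 and 2.4].

**Lemma 3.1.** *Let $w$ be admissible, let $t\in(0,1]$, and write $v_i=v_i(w)$, $f_i=f_i(w)$. Then*

$$v_i(w+td)\le v_i\Big(1+\frac{tf_i}{3v_i}\Big)^3.$$

*For Laguerre cells in a convex polygon, the same holds with both occurrences of 3 replaced by 2.*

*Proof.* The set $\{(x,t):x\in L_i(w+td)\}$ is an intersection of half-spaces. By the Brunn–Minkowski inequality, $v_i(w+td)^{1/3}$ is concave in $t$ on the interval where the cell is non-empty. It therefore lies below its tangent at $t=0$, which is the claim. If the cell is empty, the claim holds because $tf_i/v_i>-1$. In the plane, use square roots. ∎

We now follow the two-phase analysis of [7, Proposition 6.1], with Lemma 3.1 in place of the regularity and strong concavity estimates. For constant density, this also proves the convergence anticipated in [5, Section 3].

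**Theorem 3.2.** *Let $\delta_0=e(w^0)/\varepsilon$. There is an index $k_0\le4n\delta_0(1+\delta_0)$ such that $t_k=1$ for all $k>k_0$, and $e(w^{k_0+j})\le2^{-2^j}\varepsilon$ for all $j\ge0$.*

*Proof.* Let $w$ be an iterate and let $\delta=e(w)/\varepsilon\le\delta_0$. Let

$$t\le t_*:=\min\Big\{1,\frac1{n\delta(1+\delta)}\Big\},\qquad E_i=v_i(w+td)-v_i-tf_i.$$

Since $v_i\ge\varepsilon$, we have $|tf_i/v_i|\le1$, and Lemma 3.1 gives $E_i\le\frac12t^2\delta^2\varepsilon$. The total volume is fixed, so $\sum_iE_i=0$. Therefore

$$|E_i|\le\tfrac n2t^2\delta^2\varepsilon\le\tfrac t2\min\{\varepsilon,e(w)\}.\tag{3.1}$$

Also $v_i+tf_i=(1-t)v_i+tm_i\ge(1+t)\varepsilon$. Hence every $t\le t_*$ passes both tests.

If $t_*<1$, then the chosen step is at least $t_*/2$, and by the error test $\delta$ decreases by at least $1/(4n(1+\delta_0))$. This can happen at most $4n\delta_0(1+\delta_0)$ times. Once $t_*=1$, we have $n\delta/2\le1/2$ and all further steps are full. By (3.1), each of them replaces $n\delta/2$ by at most its square. ∎

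## 4 Layered octahedra

In this section $c$ and $C$ are absolute constants.

### 4.1 Reduction to one dimension

Let $\Lambda=2\mathbb Z^3$. Let $\Gamma$ be the group of isometries that preserve $\mathbb Z^3$ and the parity of $x_1+x_2+x_3$ on it. Let

$$P=\{x:\max\{|x_2|,|x_3|\}\le\min\{x_1,1-x_1\}\}.$$

This is an octahedron of volume $1/3$, and $\Gamma$ contains the reflections in its faces. Its images tile $\mathbb R^3$: split the unit cube centred at each point of $\mathbb Z^3$ into six pyramids, and glue the pyramids in pairs along their bases. There are 24 tiles modulo $\Lambda$.

Given $0<a_1<\dots<a_N<1$, take as seeds the images under $\Gamma$ of the points $(a_i,0,0)$. Then $n=24N$. We describe symmetric vectors by their $N$ entries in $P$. Define the *cuts* $s_0=0$, $s_N=1$ and

$$s_i=\frac{a_i+a_{i+1}}2+\frac{w_i-w_{i+1}}{2(a_{i+1}-a_i)},\qquad 0<i<N.$$

By Lemma 2.1, symmetric weights are admissible if and only if the cuts are strictly increasing. In that case the grains in $P$ are the layers $s_{i-1}\le x_1\le s_i$, and $3v_i=F(s_i)-F(s_{i-1})$, where

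$$F(s)=\begin{cases}4s^3,&0\le s\le\frac12,\\1-4(1-s)^3,&\frac12\le s\le1.\end{cases}$$

The cuts are affine functions of the weights. A Newton step of size $t$ therefore moves them to

$$\tilde s_i=s_i+t\,\frac{3(m_1+\dots+m_i)-F(s_i)}{F'(s_i)},\qquad 0<i<N.\tag{4.1}$$

**Lemma 4.1.** *Let $0=s_0<\dots<s_N=1$. If the widths $s_i-s_{i-1}$ are first non-increasing and then non-decreasing, then the $a_i$ can be chosen so that these are the cuts for $w=0$.*

*Proof.* Put a seed at the midpoint of a narrowest interval. Reflect it successively in the cuts to its right, and likewise to its left. Each interval reached is at least as wide as the previous one, so it contains the reflected point in its interior. Each cut is then midway between two consecutive seeds. ∎

### 4.2 Grains of equal volume

Let $m_i=1/(3N)$. The idea of the construction is as follows. The layers on the left are too small, so the cuts must move to the right. Near $x_1=1/2$ the linearisation predicts a growing cross-section, but beyond that plane the cross-section shrinks. A step of size $t$ gives the worst crossing layer an extra error of about $\frac43t$ times the current error. Because $\frac43>1$, the error test never allows the step size to double. The step therefore stays at the size at which the cuts move by a bounded number of layers.

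Once $t$ is given, the cuts in (4.1) move independently. We can therefore follow a cut for every label $\xi\in[0,1]$, not only for $\xi=i/N$.

**Definition.** A *profile* is a Lipschitz function $q$ on $[0,1]$ with $q(0)=0$ and $q(1)=1$ such that

$$r(\xi):=\xi-q(\xi)\ge0,\qquad u:=r',\qquad U:=\|u\|_\infty\le0.0201.$$

Let $s=F^{-1}\circ q$. The profile describes the tessellation with cuts $s(i/N)$. For this tessellation,

$$\frac{f_i}{m_i}=N\int_{(i-1)/N}^{i/N}u\,\mathrm d\xi.\tag{4.2}$$

By (4.1), a step of size $t$ replaces $s$ by $\tilde s=s+tr/F'(s)$. We write $\tilde q=F\circ\tilde s$, $\tilde r=\xi-\tilde q$ and $\tilde u=\tilde r'$.

**Lemma 4.2.** *Let $q$ be a profile and let $t\in(0,1]$. On $(0,1)$ define*

$$z=\frac{tr}{3\min\{q,1-q\}},\qquad\zeta=\begin{cases}\big(z+1-\frac1{2s}\big)_+&\text{if }s<\frac12,\\0&\text{otherwise.}\end{cases}$$

*Then $\tilde q$ is an increasing Lipschitz bijection of $[0,1]$ and $\tilde q\ge q$. If $t\le\frac12$, then $\tilde r\ge0$. Almost everywhere,*

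$$\tilde u=(1-t)u+S+J,\qquad|S|\le1.04\,t^2U^2,\qquad J\ge3.86\,\zeta.$$

*Moreover, $J=0$ unless $s<\frac12<\tilde s$, and $J\le1.361\,tU$ wherever $u\ge0$.*

*Proof.* We have $r\le U\min\{\xi,1-\xi\}$ and $\min\{q,1-q\}\ge(1-U)\min\{\xi,1-\xi\}$. Hence

$$0\le z\le0.3402\,tU<0.007.\tag{4.3}$$

Let $\sigma=\min\{s,1-s\}$. Then $F'(s)=12\sigma^2$ and $\min\{q,1-q\}=4\sigma^3$, so $\tilde s=s+\sigma z$. In particular $s\le\tilde s<1$ on $(0,1)$, and $\tilde s$ tends to 0 and 1 at the endpoints. On $[s,\tilde s]$ we have $F'\le(1+z)^2F'(s)$. Thus $\tilde q-q\le(1+z)^2tr$, which gives $\tilde r\ge0$ for $t\le\frac12$.

Suppose that $s<\frac12$. Then $trF''(s)/F'(s)^2=2z$ and $\min\{\tilde s,1-\tilde s\}=(1+z-2\zeta)s$. Differentiating with respect to $\xi$ gives

$$\tilde q'=(1+z-2\zeta)^2B,\qquad B=(1-u)(1-2z)+tu.$$

Since $(1+z)^2(1-2z)=1-3z^2-2z^3$, we obtain the formula for $\tilde u=1-\tilde q'$ with

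$$S=(1-u)z^2(3+2z)-tuz(2+z),\qquad J=4\zeta(1+z-\zeta)B.$$

For $s>\frac12$ the same formulas hold with $z$ replaced by $-z$ and with $\zeta=0$. In both cases (4.3) gives

$$|S|\le\big(1.0201\cdot0.3402^2\cdot3.014+0.3402\cdot2.007\big)t^2U^2\le1.04\,t^2U^2$$

and $B\ge1-U-2z(1+U)\ge0.965$. Since $0\le\zeta\le z$, it follows that $\tilde q'$ is bounded and positive, and that $J\ge3.86\,\zeta$.

Finally, $\zeta>0$ exactly when $s<\frac12<\tilde s$. If in addition $u\ge0$, then $B\le1-2z(1-u)\le1-z$, and so $J\le4z\le1.361\,tU$. ∎

Fix $0<\kappa\le1/50$. Let $q^0$ be the profile with

$$u^0=\begin{cases}0&\text{on }(0,\kappa),\\\kappa&\text{on }\big(\kappa,\frac{1+\kappa}2\big),\\-\kappa&\text{on }\big(\frac{1+\kappa}2,1\big).\end{cases}$$

It satisfies $0\le r^0<\kappa/2$. Let $q^k$ be the result of steps of sizes $t_1,\dots,t_k$, and let

$$\lambda_k=\kappa\prod_{j\le k}(1-t_j).$$

**Lemma 4.3.** *If $t_1,\dots,t_k\le T\le10^{-3}$, then $q^k$ is a profile and, almost everywhere,*

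$$-0.021\,T\le\frac{u^k}{\lambda_k}-\frac{u^0}\kappa\le1.39\,T.\tag{4.4}$$

*Proof.* We use induction on $k$. For $j\le k$, the induction hypothesis gives

$$\|u^{j-1}\|_\infty\le(1+1.39\,T)\lambda_{j-1}\le\min\{1.002\,\lambda_{j-1},\,1.003\,\lambda_j\}.$$

Let $S_j$ and $J_j$ be the terms of Lemma 4.2 at step $j$. Then

$$\frac{u^k}{\lambda_k}-\frac{u^0}\kappa=\sum_{j\le k}\frac{S_j+J_j}{\lambda_j}.$$

Since $t_j\lambda_{j-1}=\lambda_{j-1}-\lambda_j$,

$$\sum_{j\le k}\frac{|S_j|}{\lambda_j}\le1.05\,T\sum_{j\le k}t_j\lambda_{j-1}\le1.05\,\kappa T\le0.021\,T.$$

The terms $J_j$ are non-negative. Cuts only move to the right, so for each label $\xi$ at most one $J_j(\xi)$ is non-zero. For that $j$,

$$q^0(\xi)\le q^{j-1}(\xi)<\tfrac12<q^j(\xi)\le\xi.$$

Hence $\frac12<\xi<\frac{1+\kappa}2$. It follows that $u^0(\xi)=\kappa$ and, by the induction hypothesis, that $u^{j-1}(\xi)\ge0$. Therefore $J_j/\lambda_j\le1.361\cdot1.003\,T\le1.366\,T$.

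This proves (4.4), which implies $\|u^k\|_\infty\le0.0201$. Also $r^k\ge0$ by Lemma 4.2, so $q^k$ is a profile. ∎

**Theorem 4.4.** *Let $0<\kappa\le1/50$, let $V$ be a cube, and let all target volumes be equal.*

1. *For every $n=24N$ with $N\ge3$, there are $n$ seeds whose Voronoi tessellation has relative error $\kappa$, and for which the damped Newton method with $w^0=0$ needs at least $c\kappa n$ iterations to reach relative error at most $\kappa/2$.*
2. *For any $n$ seeds and any $w^0$ of relative error at most $\kappa$, it needs at most $9\kappa n+1$ iterations.*

*Proof.* In part 2 we have $\delta_0\le2\kappa/(1-\kappa)$, so $k_0\le9\kappa n$ in Theorem 3.2. The next step is full, and so it halves the error. We turn to part 1.

Step 1: We show that $q^0$ describes a Voronoi tessellation. The widths of the layers are the integrals of $(1-u^0)/F'(s^0)$ over consecutive intervals of length $1/N$. The label where $s^0=\frac12$ lies in $[\frac12,\frac{1+\kappa}2)$. The integrand is non-increasing to the left of this label and non-decreasing to its right.

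The widths are therefore monotone on each side, and the width of a layer containing this label is at most the larger of its two neighbours. Lemma 4.1 provides the seeds. By (4.2) the relative error is at most $\kappa$, with equality for the last layer.

At least one iteration is needed, so by decreasing $c$ we may assume that $\kappa N\ge4\cdot10^6$. Let $T$ be the power of 2 with

$$\frac{2000}{\kappa N}\le T<\frac{4000}{\kappa N}\le10^{-3}.$$

Step 2: Suppose that $k\le0.4/T$ and $t_1,\dots,t_k\le T$. We prove that $t_{k+1}\le T$. Since $T$ is a power of 2, it is enough to show that every $t\in[2T,1]$ fails the error test.

Write $\lambda=\lambda_k\ge\kappa(1-kT)\ge0.6\,\kappa$. Define $\xi_*\in[\frac12,\frac{1+\kappa}2)$ by $q^k(\xi_*)=\frac12$, and choose $i$ such that

$$I=[(i-1)/N,\,i/N]\subset[\xi_*-2/N,\,\xi_*].$$

On the larger interval $u^0=\kappa$, so there $u^k\ge(1-0.021\,T)\lambda$ by (4.4). In particular $\frac12-\frac2N\le q^k\le\frac12$ on $I$. Integrating (4.4) gives

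$$r^k(\xi)\ge(\xi-\kappa-0.021\,T)\lambda\ge0.4799\,\lambda\qquad\text{on }I.$$

Now apply Lemma 4.2 to $q^k$ with the trial step $t$. On $I$,

$$z\ge0.3199\,t\lambda,\qquad\frac1{2s^k}-1=(2q^k)^{-1/3}-1\le\frac{1.5}N.$$

Hence $J\ge1.234\,t\lambda-6/N$. Also $|S|\le0.021\,t\lambda$. Therefore

$$\tilde u\ge(1+0.21\,t-0.021\,T)\lambda-\frac6N\qquad\text{on }I.$$

The trial cuts are increasing, so (4.2) applies to them, and the right-hand side is a lower bound for the new relative error.

By (4.4), the current relative error is at most $(1+1.39\,T)\lambda$. The targets are equal, so the error test can only hold if the new relative error is at most $(1-t/2+1.39\,T)\lambda$. This requires

$$0.71\,t-1.411\,T\le\frac6{N\lambda}\le\frac{10}{\kappa N}.$$

For $t\ge2T$ the left-hand side is at least $0.009\,T\ge18/(\kappa N)$. So the test fails.

Step 3: By induction, $t_k\le T$ for all $k\le0.4/T$. For each such $k$, the layer $I$ of Step 2 has relative error at least $(1-0.021\,T)\lambda_k>\kappa/2$. Thus more than $0.4/T>10^{-4}\kappa N$ iterations are needed. ∎

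For $\kappa=1/50$, the final error in Theorem 4.4 is the 1% tolerance used in [5].

### 4.3 Grains of unequal volume

Next we keep $n$ fixed. Here it is the volume test that slows the method down.

**Theorem 4.5.** *For every sufficiently small $\mu>0$, there are 72 seeds in a cube, and target volumes with $\max_im_i\le\mu^{-1}\min_im_i$, such that the damped Newton method with $w^0=0$ has relative error above 99% at every iteration $k\le c/\mu$.*

*Proof.* Take $N=3$ and $3m=(\frac14,\,2\mu,\,\frac34-2\mu)$. Write $q_j=F(s_j)$ for $j=1,2$. By Lemma 4.1 we can choose the seeds so that initially $q_1=2\mu$ and $q_2=4\mu$. Then $3\varepsilon=\mu$.

Define $\sigma$ by $q_2-q_1=(1+\sigma)\mu$, so that initially $\sigma=1$. The numerators in (4.1) are $r_1=\frac14-q_1$ and $r_2=r_1+(1-\sigma)\mu$.

Step 1: Suppose that $0\le\sigma\le1$ and $2\mu\le q_1\le10^{-3}$. We determine which $t\in(0,1]$ pass the tests. By (4.1), $4\tilde s_j^{\,3}=q_j(1+tr_j/(3q_j))^3$. Put $z=tr_1/(3q_1)$ and $x=\mu/q_1\le\frac12$. Expanding gives $4\tilde s_2^{\,3}-4\tilde s_1^{\,3}=(1+\tilde\sigma)\mu$, where

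$$\tilde\sigma=\sigma+t(1-\sigma)-E(t),\qquad E(t)=\frac3x\Big(1-\frac{r_2^2q_1}{r_1^2q_2}\Big)z^2+\frac1x\Big(1-\frac{r_2^3q_1^2}{r_1^3q_2^2}\Big)z^3.$$

Since $q_2/q_1\ge1+x$ and $r_2/r_1\le1+x/200$, both brackets are at least $x/2$. Hence

$$E(t)\ge z^2,\qquad E(2t)\le8E(t),\qquad\tilde\sigma\le1.$$

If $\tilde\sigma\le-1$, the middle grain has zero volume. Otherwise $z^2<2$, so $4\tilde s_2^{\,3}\le16q_1<\frac14$, and both new cuts lie where $F(s)=4s^3$. Thus the volume test holds if and only if $\tilde\sigma\ge0$.

In that case the error test also holds. Indeed, $3e=r_2$ both before and after the step, and $\tilde r_2\le(1-t)r_2$.

Step 2: The full step has $z>80$ and is rejected. If $t$ is the chosen step, then $2t$ therefore fails the volume test, which gives $E(t)\ge E(2t)/8\ge\sigma/8$. Consequently

$$0\le\tilde\sigma\le\tfrac78\sigma+t,\qquad z^2\le\sigma+t,\qquad t\le13q_1z.$$

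The last two inequalities give $z\le\sqrt\sigma+13q_1$, and then $t\le\sigma/16+Cq_1^2$. Hence $\tilde\sigma\le\frac{15}{16}\sigma+Cq_1^2$.

Step 3: Let $p_k$ and $\sigma_k$ be the values of $q_1$ and $\sigma$ after $k$ iterations. As long as $p_k\le10^{-3}$, the sequence $p_k$ is increasing, so Step 2 gives $\sigma_k\le(15/16)^k+Cp_k^2$. Therefore

$$\log(p_{k+1}/p_k)=3\log(1+z)\le3(15/16)^{k/2}+Cp_k.$$

Summing gives $p_k\le2\mu\exp\big(99+C\sum_{j<k}p_j\big)$. If $\mu$ is small enough, induction shows that $p_k\le2e^{100}\mu\le10^{-3}$ for all $k\le c/\mu$. The target value of $p_k$ is $\frac14$, which proves the theorem. ∎

## 5 Arbitrary step sizes

Theorem 4.4 uses both the maximum norm and the halving of the step. We now give an obstruction that uses neither. One thin grain has to rotate, and Newton steps that change its shape quickly make it lose volume. Counting steps by means of a length is in the spirit of the analysis of interior-point methods by Nesterov and Todd [12].

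### 5.1 Volume lost by changing shape

Let $Z$ and $Z'$ be origin-symmetric convex polygons. Let $r$ be the largest and $R$ the smallest number such that $rZ\subset Z'\subset RZ$. Define

$$\Delta(Z,Z')=\log(R/r).$$

This satisfies the triangle inequality. The mixed area of $Z$ and $Z'$ is

$$W(Z,Z')=\frac12\sum_{E}|E|\max_{x\in Z'}x\cdot\nu_E,$$

where $E$ runs over the edges of $Z$ and $\nu_E$ is the outer unit normal.

We use Blaschke's extension of Bonnesen's inequality; see [3, Section 4] or [6]. It states that

$$|Z'|-2\tau W(Z,Z')+\tau^2|Z|\le0\qquad\text{for all }\tau\in[r,R].\tag{5.1}$$

In the general statement, translations are allowed in the definitions of $r$ and $R$. For origin-symmetric bodies this does not change their values.

**Lemma 5.1.** *Let $Z$ be a Laguerre cell in a convex polygon, with target area $m$. Let $Z'$ be the same cell after a Newton step of size $t$. If both are origin-symmetric and have positive area, then*

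$$\log\cosh\frac{\Delta(Z,Z')}2\le\frac12\log\frac{|Z|}{|Z'|}+t\,\frac{m-|Z|}{2|Z|}.$$

*Proof.* The step moves the line through each edge $E$ of $Z$ outwards by a signed distance $t\beta_E$. The Newton equation for this cell is $\sum_E|E|\beta_E=m-|Z|$. Since $Z'$ lies on the inner side of each displaced line,

$$W(Z,Z')\le|Z|+\tfrac t2(m-|Z|).$$

Let $\alpha=(|Z'|/|Z|)^{1/2}$. Inequality (5.1) can be written as

$$W(Z,Z')\ge(|Z||Z'|)^{1/2}\cosh\log(\tau/\alpha).$$

For $\tau=r$ or $\tau=R$ we have $|\log(\tau/\alpha)|\ge\Delta(Z,Z')/2$. Combine the two bounds on $W$, take logarithms, and use $\log(1+x)\le x$. ∎

### 5.2 A rotating grain

**Theorem 5.2.** *Let $0<\kappa\le1/50$, let $V$ be a cube, and let all target volumes be equal. For every sufficiently large even $N$, there are $n=8N+4$ seeds and an initial guess $w^0$ of relative error $\kappa$ with the following property.*

*Let $w^k=w^{k-1}+t_kd^k$, where $d^k$ is the Newton direction at $w^{k-1}$. Let the step sizes $t_k\in(0,1]$ be arbitrary, subject to*

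$$v_i(w^k)\ge\tfrac25m_i\qquad\text{for all }i\text{ and }k.\tag{5.2}$$

*Then the relative error of $w^k$ exceeds $\kappa/2$ for all $k<c(\kappa)\,n^{2/3}$.*

The volume test implies (5.2), because $\varepsilon\ge0.49\,m_i$.

*Proof.* In this proof $c$ and $C$ may depend on $\kappa$.

Step 1: First we construct the example. Let $\Lambda=4\mathbb Z^3$, $Q=[-1,1]^2$ and $P=Q\times[-2,2]$. Let $\Gamma$ be generated by $\Lambda$, the reflections in the faces of $P$, and the half-turn about the $x_3$-axis. There are four tiles modulo $\Lambda$, and the elements of $\Gamma$ that preserve $P$ act on $Q$ by $x\mapsto\pm x$.

Let $\gamma=\kappa/100$ and $a_i=\gamma i/N$. In the plane $x_3=0$ take the seeds

$$0\qquad\text{and}\qquad\pm\tfrac12(a_i,1),\quad i=1,\dots,N,$$

together with their images under $\Gamma$. By Lemma 2.1, for symmetric weights the grains in $P$ are prisms over the cells of a Laguerre tessellation of $Q$.

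From now on we work with areas, so the common target is $m=4/(2N+1)$. Index 0 refers to the central cell, and index $i\ge1$ to the cell of $\frac12(a_i,1)$. We write $\|f\|_1=|f_0|+2\sum_{i\ge1}|f_i|$ for the sum over all cells in $Q$.

Choose symmetric weights $w^0$ such that

$$f_0=0,\qquad f_i=\kappa m\quad(1\le i\le N/2),\qquad f_i=-\kappa m\quad(N/2<i\le N).$$

Weights with given areas exist, and they are the maximisers of a concave function [1]. Averaging a maximiser with its image under the half-turn gives a symmetric one.

An iterate of relative error at most $\kappa/2$ has $\|f\|_1\le2\kappa$. Let $K\geq1$ be the first index with $\|f(w^K)\|_1\le2\kappa$; if there is none, there is nothing to prove. We show that $K\ge cN^{2/3}$.

Step 2: We bound the areas and the sum of the step sizes. By Lemma 3.1, a cell of area $v\ge m$ does not gain area in a step. A cell of area $v\in[\frac25m,m]$ has new area at most $(v+m)^2/(4v)\le\frac54m$. Hence, at every iterate,

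$$\tfrac25m\le v_i\le\tfrac54m,\qquad|f_i|\le\tfrac32v_i.\tag{5.3}$$

Define $E_i$ as in the proof of Theorem 3.2. By Lemma 3.1, $E_i\le t^2f_i^2/(4v_i)\le\frac38t^2|f_i|$. These numbers sum to zero over all cells, so $\|E\|_1\le\frac34t^2\|f\|_1$.

Each step therefore multiplies $\|f\|_1$ by at most $1-t/4$. Since $\|f(w^0)\|_1<4\kappa$ and $\|f(w^{K-1})\|_1>2\kappa$,

$$t_1+\dots+t_K\le4\log2+1<4.\tag{5.4}$$

Step 3: We find the shape of the central cell $Z$ at any iterate. The minimisation that defines the cells is equivalent to finding the largest of

$$0,\qquad A(x_1)+x_2,\qquad A(-x_1)-x_2,\qquad\text{where }A(s)=\max_i(a_is-\psi_i)$$

and $\psi_i=(a_i^2+1)/4-w_i+w_0$. Thus

$$Z=\{x\in Q:A(-x_1)\le x_2\le-A(x_1)\}.$$

The origin is an interior point of $Z$, so $h:=-A(0)>0$. The function $A$ is $\gamma$-Lipschitz. If $h\ge\gamma$, then $Z$ contains the rhombus $|x_2|\le\gamma(1-|x_1|)$, which contradicts (5.3) for large $N$. Hence $h<\gamma$, and $|A|\le2\gamma$ on $[-1,1]$.

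Let $I_1,\dots,I_N$ be the consecutive subintervals of $[-1,1]$ on which $A$ has slopes $a_1,\dots,a_N$. Cell $i$ is the part of $I_i\times[-1,1]$ above the graph of

$$\max\big\{-A(x_1),\ \tfrac12\big(A(-x_1)-A(x_1)\big)\big\}.$$

This function is bounded by $2\gamma$ in absolute value. Therefore

$$\big|v_i-|I_i|\big|\le2\gamma|I_i|,\qquad c/N\le|I_i|\le C/N.\tag{5.5}$$

Choose $j$ with $0\in I_j$. Let $\theta=a_j$ and $B(s)=A(s)+h-\theta s\ge0$. The slope of $A$ increases by $\gamma/N$ from each interval to the next, so (5.5) gives

$$cs^2-CN^{-2}\le B(s)\le C(s^2+N^{-2}),\qquad|s|\le1.$$

In this notation,

$$Z=\{x\in Q:-h+B(-x_1)\le x_2+\theta x_1\le h-B(x_1)\}.$$

Every point of $Z$ satisfies $|x_2+\theta x_1|\le h$ and $|x_1|\le C(h+N^{-2})^{1/2}$. Since $|Z|\ge c/N$, we obtain $h\ge cN^{-2/3}$.

For large $N$ it follows that $Z$ contains the parallelogram $|x_1|\le c\sqrt h$, $|x_2+\theta x_1|\le h/2$. Since $|Z|\le C/N$, we obtain $h\le CN^{-2/3}$. With $\ell=N^{-1/3}$, we have proved that

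$$c\,\Pi_\theta\subset Z\subset C\,\Pi_\theta,\qquad\Pi_\theta=\{x:|x_1|\le\ell,\ |x_2+\theta x_1|\le\ell^2\}.\tag{5.6}$$

Step 4: We show that the central cell has to rotate. Write $Z_k$, $j_k$ and $\theta_k$ for the quantities of Step 3 at iterate $k$. By (5.5), $|v_1+\dots+v_j-1|\le3\gamma$ for large $N$. Equivalently,

$$|jm-1-\Sigma|\le3\gamma,\qquad\Sigma=f_1+\dots+f_j.$$

At $k=0$ we have $\Sigma=\kappa m\min\{j,N-j\}\in[0,\kappa]$. Hence $|jm-1|\le0.021$. Since $Nm\to2$, this in turn gives $\Sigma\ge0.9\,\kappa$ for large $N$.

At $k=K$ we use $f_0+2\sum_{i\ge1}f_i=0$ to write

$$4\Sigma=2\sum_{1\le i\le j}f_i-2\sum_{i>j}f_i-f_0\le\|f\|_1\le2\kappa.$$

Therefore $(j_0-j_K)m\ge0.4\,\kappa-6\gamma\ge\kappa/3$. Since $Nm\le2$,

$$\theta_0-\theta_K\ge\gamma\kappa/6.\tag{5.7}$$

Step 5: We bound the rotation that $K$ steps can achieve. Let $\Delta_k=\Delta(Z_{k-1},Z_k)$. Summing Lemma 5.1 and using (5.3) and (5.4) gives

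$$\sum_{k\le K}\log\cosh(\Delta_k/2)\le\tfrac12\log\tfrac52+3<4.$$

Hence $\Delta_k\le10$ for each $k$, and $\sum_k\Delta_k^2\le C$. By the Cauchy–Schwarz inequality, $\sum_k\Delta_k\le C\sqrt K$. We can therefore divide the steps $1,\dots,K$ into at most $1+C\sqrt K$ consecutive blocks, in each of which the $\Delta_k$ sum to at most 11.

Let $Z$ and $Z'$ be the central cells before and after one block, with parameters $\theta$ and $\theta'$. Then $\Delta(Z,Z')\le11$. By (5.3), $r\le(|Z'|/|Z|)^{1/2}\le2$, so $Z'\subset2e^{11}Z$. By (5.6), $\Pi_{\theta'}\subset C\,\Pi_\theta$. Applying this to the point $(\ell,-\theta'\ell)$ gives $|\theta-\theta'|\le C\ell$.

Summing over the blocks and using (5.7), we obtain

$$\gamma\kappa/6\le CN^{-1/3}(1+\sqrt K).$$

Hence $K\ge cN^{2/3}$, as required. ∎

**Remark 5.3.** By Lemma 2.1, the three lower bounds also hold for the non-periodic problem with constant density, in an octahedron (Theorems 4.4 and 4.5) or a square (Theorem 5.2). In particular, (5.4) shows that the original algorithm of [7] takes steps of average size $O(n^{-2/3})$ during its first $K$ iterations on the square example. Any control of the step size of the kind suggested in [7, Remark 1.3] therefore needs further assumptions on the data.

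**Remark 5.4.** We do not know whether Theorem 5.2 holds with $w^0=0$. Nor do we know whether its exponent is sharp: for optimally chosen step sizes satisfying (5.2), our results place the worst case between order $n^{2/3}$ and order $n$.
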